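# Convexity along bent geodesics and the central limit theorem for intrinsic means

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the central limit theorem of Bhattacharya and Bhattacharya for the sample intrinsic mean on a geodesic ball of radius less than $\pi/(2\sqrt C)$, where $C$ is an upper bound for the sectional curvature. Squared distances need not be convex along the geodesics of such a ball. We show that all of them satisfy one strong convexity inequality once the geodesics are bent toward the center. Uniqueness of the mean, consistency and nonsingularity of the Hessian then follow as in the convex case.

## Contents

1. Introduction
2. Distance and convexity on a geodesic ball
3. Intrinsic mean and variation on the ball
4. Examples

## 1. Introduction

Directions, rotations and shapes of landmark configurations are points of Riemannian manifolds. Inference for such data is often based on the intrinsic mean, which minimizes the expected squared distance $F$ to an observation. Two-sample problems call for a limit theorem that holds on a ball large enough to contain both populations.

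Theorem 4.2 of Bhattacharya and Bhattacharya [3], which we take as the main theorem of that paper, is such a result. If the sectional curvatures are at most $C$, it allows any radius $r<\pi/(2\sqrt C)$. This is twice the radius at which Karcher [11] obtains geodesic convexity of $F$. We prove it here as Theorem 3.2, together with the existence and uniqueness of the mean, from textbook Riemannian geometry and the classical limit theorems. The two nonsingularity assumptions of [3] are not needed.

The difficulty is the loss of convexity, which has been handled in several ways.

- The proof in [3] combines the asymptotic theory of Bhattacharya and Patrangenaru [4, 5] with a uniqueness theorem of W. S. Kendall [13]. That theorem rests on an auxiliary convex function of two points which vanishes only on the diagonal. Yokota [17] extended the method to CAT(1) spaces.
- Afsari [1] shows by triangle comparison that the Hessian of $F$ is positive at each critical point, and then applies the Poincaré–Hopf theorem.
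- The closest works are those of Boukhateb, Brunel and Stromme [6] and Schötz [15], both on CAT($\kappa$) spaces. In [6], uniqueness is derived from a bound on the optimality gap of $F$. Both papers prove that $F$ grows quadratically away from the mean. In [15] this is done with optimal constants, using the first variation at the mean, a change of measure and Jensen's inequality.

Our approach is to restore convexity for each observation separately. Consider a cap of radius $r<\pi/2$ about the pole $p$ of the unit sphere. For distinct $y,z$ in the cap and $0<\lambda<1$, the vector $(1-\lambda)y+\lambda z$ lies inside the sphere. Radial projection would return it to the geodesic from $y$ to $z$. Instead we move it in the direction of $p$ until it meets the sphere, at

$$q=(1-\lambda)y+\lambda z+bp,\qquad b>0.$$

Every $x$ in the cap has $\langle x,p\rangle>0$, so $\langle x,q\rangle>(1-\lambda)\langle x,y\rangle+\lambda\langle x,z\rangle$. Since $\arccos^2$ is decreasing and convex, the spherical distance $\rho$ satisfies

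$$\rho^2(x,q)<(1-\lambda)\rho^2(x,y)+\lambda\rho^2(x,z).$$

The point $q$ does not depend on $x$, so this inequality can be integrated against any distribution on the cap.

Theorem 2.3 carries out the same construction under an upper curvature bound. Uniqueness and quadratic growth then follow from a single integration. No auxiliary function of two points, index theorem or estimate on the derivatives of $F$ is needed for them.

Two remarks on attribution are in order. First, the comparison inequality for $\cos\rho$ is classical, and the passage between $\cos\rho$ and $\rho^2$ is also used in [6, 15]. Seeking convexity along curves other than geodesics is familiar from the generalized geodesics of Ambrosio, Gigli and Savaré [2, Section 9.2]. Second, the conclusions of Section 3 are known, including the positivity of the Hessian [1]. What we believe to be new is Theorem 2.3 and the proof it provides.

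## 2. Distance and convexity on a geodesic ball

As in [3], $(M,g)$ is a connected complete Riemannian manifold of dimension $d$, with geodesic distance $d_g$ and sectional curvatures at most $C\ge0$. The open ball $B=B(p,r)$ has finite radius $r<\pi/(2\sqrt C)$, and its closure does not meet the cut locus of $p$. For $a<r$ let $K_a$ be the compact ball $\{y:d_g(p,y)\le a\}$.

If $C=0$, replace it by a positive number so small that the bound on $r$ still holds. Multiplying $g$ by a constant changes neither the exponential map nor the means, and it preserves the limit theorems below. We therefore assume that

$$C=1,\qquad r<\pi/2 .$$

### 2.1. The distance within the ball

We use two textbook consequences of the curvature bound (see Lee [14], Chapters 6 and 11).

**(A)** A geodesic of length less than $\pi$ has no conjugate points.

**(B)** (Gauss lemma and Hessian comparison.) Suppose $\exp_x$ maps an open subset of $\{|v|<\pi\}$, star-shaped about $0$, diffeomorphically onto $U$. Put $\ell(\exp_xv)=|v|$. Then on $U\setminus\{x\}$ one has $|\operatorname{grad}\ell|=1$ and $\operatorname{Hess}\ell\ge\cot\ell\,(g-d\ell\otimes d\ell)$.

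In (B) the function $u=\cos\ell$ is smooth on $U$, and the chain rule gives $\operatorname{Hess}u\le-ug$. Thus $u''+u\le0$ along every unit speed geodesic in $U$. Along such a geodesic,

$$u(\sigma)\le u(\tau)\cos(\sigma-\tau)+u'(\tau)\sin(\sigma-\tau),\qquad|\sigma-\tau|\le\pi,\tag{2.1}$$

because the left side minus the right side equals $\int_\tau^\sigma\sin(\sigma-t)\,(u''+u)(t)\,dt$.

**Definition 2.1.** For $x,y\in B$, let $\rho(x,y)$ be the infimum of the lengths of curves in $B$ from $x$ to $y$.

The next proposition is standard background on such balls (see Jost [10] and Kendall [13]). For completeness we prove it, by the covering argument of the Cartan–Hadamard theorem.

**Proposition 2.1.** *Any $x,y\in B$ are joined by exactly one geodesic $[x,y]$ in $B$. Its length is $\rho(x,y)$, which is less than $\pi$. The function $\rho^2$ is smooth on $B\times B$, and $\rho(p,\cdot)=d_g(p,\cdot)$. For each $x\in B$, the function $u=\cos\rho(x,\cdot)$ satisfies (2.1) along all unit speed geodesics in $B$.*

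*Proof.* By the cut locus assumption, $\exp_p$ maps $\{|v|<r\}$ diffeomorphically onto $B$. So (B) applies to $\cos d_g(p,\cdot)$, which is positive on $B$. Taking $\sigma-\tau=\pi$ in (2.1) shows that every geodesic in $B$ is shorter than $\pi$. The same function is concave along these geodesics, so one with both ends in $K_a$ stays in $K_a$.

Fix $x\in B$ and let
$$\Omega_x=\{v\in T_xM:\exp_x(tv)\in B\text{ for }0\le t\le1\}.$$
This is an open star-shaped subset of $\{|v|<\pi\}$. By (A), $\exp_x:\Omega_x\to B$ is a local diffeomorphism. It is also proper: if $x\in K_a$, the preimage of $K_a$ is the closed bounded set $\{v:\exp_x(tv)\in K_a\text{ for }0\le t\le1\}$. Hence it is a covering map. As $B$ is simply connected, it is a diffeomorphism, which gives the unique geodesic.

Now (B) applies at $x$ with $U=B$. Since $|\operatorname{grad}\ell|=1$, no curve in $B$ from $x$ to $y$ is shorter than $[x,y]$. So $\ell=\rho(x,\cdot)$ and (2.1) holds. Finally, $(x,v)\mapsto(x,\exp_xv)$ is a bijective local diffeomorphism from the open set $\bigcup_x\Omega_x\subset TM$ onto $B\times B$. Therefore $\rho^2=|v|^2$ is smooth. □

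**Remark 2.1.** Theorem 4.2 of [3] is written with $d_g$, and it takes for granted that $d_g^2(x,\cdot)$ can be differentiated on the ball. *For every $x\in B$ for which this is so, $d_g(x,\cdot)=\rho(x,\cdot)$ on $B$.*

Indeed, otherwise some $[x,y]$ is not minimizing in $M$, and so contains the cut point $z$ of $x$ along it. By (A), $z$ is not conjugate to $x$ along $[x,y]$. Hence two distinct minimizing geodesics join $x$ to $z$ (do Carmo [7], Chapter 13, Proposition 2.2). The gradient of $d_g(x,\cdot)$ at $z$ would have to equal the terminal unit velocity of each, which is impossible.

Working with $\rho$ therefore covers the statement in [3]. When the two distances differ, $\rho$ is the one to which Kendall's theorem refers (see Groisser [8]), and the local minimizer for $d_g$ need not be unique (Example 2).

### 2.2. Convexity along bent geodesics

The following lemma replaces the addition of vectors used in the Introduction. It is a form of the classical cosine inequality along geodesics (compare [6], Proposition 2.10).

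**Lemma 2.2.** *Let $y,z\in B$ and $s=\rho(y,z)$, and let $\alpha,\beta\ge0$ be not both zero. Write $\alpha+\beta e^{is}=ce^{i\tau}$ with $c>0$ and $0\le\tau\le s$. Let $m$ be the point of $[y,z]$ at distance $\tau$ from $y$. Then for all $x\in B$,*

$$\alpha\cos\rho(x,y)+\beta\cos\rho(x,z)\le c\cos\rho(x,m).$$

*Proof.* Apply (2.1) along $[y,z]$ with $\sigma=0$ and with $\sigma=s$, and add the results with weights $\alpha$ and $\beta$. Since $\alpha e^{-i\tau}+\beta e^{i(s-\tau)}=c$, the coefficient of $u(\tau)$ is $c$ and that of $u'(\tau)$ is $0$. □

Put
$$\delta(y,z)=2\cos r\,\bigl(1-\cos\rho(y,z)\bigr).$$
This is positive for $y\ne z$.

**Theorem 2.3.** *Given $y,z\in B$, there are points $q_\lambda\in B$, $0<\lambda<1$, such that $q_\lambda\to y$ as $\lambda\to0$ and, for all $x\in B$,*

$$\rho^2(x,q_\lambda)\le(1-\lambda)\rho^2(x,y)+\lambda\rho^2(x,z)-\lambda(1-\lambda)\delta(y,z).\tag{2.2}$$

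*Proof.* Write $u=\cos\rho(x,\cdot)$ and $s=\rho(y,z)$. Lemma 2.2 gives a point $m\in[y,z]$ with

$$\bar u:=(1-\lambda)u(y)+\lambda u(z)\le c\,u(m),\qquad c^2=1-2\lambda(1-\lambda)(1-\cos s).$$

Let $t=\rho(m,p)$, and choose $b\ge0$ so that $|c+be^{it}|=1$. Since $0\le\cos t\le1$, we have $c^2+b^2\le1\le c+b$. Lemma 2.2 on $[m,p]$, with weights $c$ and $b$, gives a point $q_\lambda$ with

$$c\,u(m)+b\,u(p)\le u(q_\lambda).$$

Neither $m$ nor $q_\lambda$ depends on $x$. As $u(p)\ge\cos r$ and $b\ge1-c\ge(1-c^2)/2$, the two inequalities yield

$$u(q_\lambda)-\bar u\ge\tfrac12\lambda(1-\lambda)\delta(y,z).$$

The function $\psi=\arccos^2$ has $\psi'(\cos\theta)=-2\theta/\sin\theta$, and $\theta/\sin\theta$ increases from $1$ on $(0,\pi)$. So $\psi$ is convex with $\psi'\le-2$. Therefore

$$\psi(u(q_\lambda))\le\psi(\bar u)-\lambda(1-\lambda)\delta(y,z),\qquad\psi(\bar u)\le(1-\lambda)\psi(u(y))+\lambda\psi(u(z)),$$

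which is (2.2).

As $\lambda\to0$ we have $c\to1$, and hence $b\to0$. So both $\rho(y,m)=\arg(1-\lambda+\lambda e^{is})$ and $\rho(m,q_\lambda)=\arg(c+be^{it})$ tend to $0$. □

## 3. Intrinsic mean and variation on the ball

Let $Q$ be a probability measure whose support is contained in $B$. The support is closed and bounded, hence compact, so it lies in the open ball $B(p,a)$ for some $a<r$. Fix such an $a$ and write $K=K_a$. Let $X_1,X_2,\ldots$ be i.i.d. with law $Q$. The population and sample Fréchet functions are

$$F(y)=\int\rho^2(x,y)\,Q(dx),\qquad F_n(y)=\frac1n\sum_{j=1}^n\rho^2(X_j,y),\qquad y\in B.$$

By Proposition 2.1 and compactness, $F$ is smooth and may be differentiated under the integral sign.

### 3.1. Existence and uniqueness of the mean

**Proposition 3.1.** *$F$ has exactly one local minimizer $\mu_I$ in $B$. It lies in $K$, and*

$$F(z)-F(\mu_I)\ge\delta(\mu_I,z)\qquad\text{for all }z\in B.\tag{3.1}$$

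*Proof.* Let $y$ minimize $F$ over $K$, and suppose that $\rho(y,p)=a$. For $x$ in the support of $Q$, apply (2.1) to $u=\cos\rho(x,\cdot)$ along $[y,p]$:

$$\cos a<u(a)\le u(0)\cos a+u'(0)\sin a\le\cos a+u'(0)\sin a.$$

Thus $u'(0)>0$, so $\rho^2(x,\cdot)$ has negative derivative at $y$ in the direction of $p$. The same then holds for $F$, a contradiction. Hence $y$ is interior to $K$, and it is a local minimizer in $B$.

Now let $y$ be any local minimizer in $B$, and let $z\in B$. Integrating (2.2) gives, for small $\lambda$,

$$F(y)\le F(q_\lambda)\le(1-\lambda)F(y)+\lambda F(z)-\lambda(1-\lambda)\delta(y,z).$$

Subtract $F(y)$, divide by $\lambda$ and let $\lambda\to0$. This gives $F(z)-F(y)\ge\delta(y,z)$. So every local minimizer is a strict global minimizer on $B$, and there is only one. □

The proposition also applies to the empirical distribution, so $F_n$ has a unique local minimizer $\mu_{nI}$ in $B$, and $\mu_{nI}\in K$.

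**Definition 3.1.** The points $\mu_I$ and $\mu_{nI}$ are the *intrinsic mean* and the *sample intrinsic mean* on $B$. The corresponding *variations* are $V=F(\mu_I)$ and $V_n=F_n(\mu_{nI})$.

Since $F_n(\mu_{nI})\le F_n(\mu_I)$, inequality (3.1) gives

$$\delta(\mu_I,\mu_{nI})\le F(\mu_{nI})-F(\mu_I)\le2\sup_K|F_n-F|.\tag{3.2}$$

The same bound, applied to two empirical distributions, shows that $\mu_{nI}$ depends continuously on the sample. In particular it is measurable.

**Remark 3.1.** Lemma 2.2 also holds in a closed ball of radius $r<\pi/2$ in a complete CAT(1) space ([6], Proposition 2.10), and hence so does Theorem 2.3. Integrating (2.2) with $\lambda=1/2$ shows that minimizing sequences in the ball are Cauchy. Existence, uniqueness and (3.1) on the ball thus follow by the argument used in nonpositive curvature (Sturm [16]). We do not use this below.

### 3.2. Limit distribution of the sample mean

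Let $\phi=\exp_p^{-1}:B\to T_pM\approx\mathbb R^d$. Put $h(x,y)=\rho^2(\phi^{-1}x,\phi^{-1}y)$, and let $Dh$ and $D^2h$ be its gradient and Hessian matrix in $y$. Write $Y_j=\phi(X_j)$, $\mu=\phi(\mu_I)$ and $\mu_n=\phi(\mu_{nI})$.

**Theorem 3.2** ([3], Theorem 4.2). *Let $B$ be as in Section 2, and let the support of $Q$ be contained in $B$. Set*
$$\Lambda=E\,D^2h(Y_1,\mu),\qquad\Sigma=\operatorname{Cov}Dh(Y_1,\mu).$$
*Then $\Lambda$ is positive definite, $\mu_n\to\mu$ almost surely, and*

$$\sqrt n\,(\mu_n-\mu)\xrightarrow{\mathcal L}N(0,\Lambda^{-1}\Sigma\Lambda^{-1}).\tag{3.3}$$

*The matrix $\Sigma$ is allowed to be singular.*

*Proof.* Let $f=F\circ\phi^{-1}$ and $f_n=F_n\circ\phi^{-1}$. Then $Df(\mu)=0$, $Df_n(\mu_n)=0$ and $D^2f(\mu)=\Lambda$. Comparing second order terms at $\mu_I$ in (3.1) gives $\Lambda\ge2\cos r\cdot G$, where $G$ is the matrix of $g$ at $\mu_I$ in these coordinates. So $\Lambda$ is positive definite.

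The set $\phi(K)$ is compact and convex, and $h$ is smooth. Hence $f$, $D^2f$ and all the $f_n$ and $D^2f_n$ have a common nonrandom Lipschitz constant on $\phi(K)$. The strong law of large numbers on a countable dense subset then shows that, almost surely, $f_n\to f$ and $D^2f_n\to D^2f$ uniformly on $\phi(K)$. By (3.2), $\mu_n\to\mu$ almost surely. Consequently

$$\Lambda_n:=\int_0^1D^2f_n\bigl(\mu+t(\mu_n-\mu)\bigr)\,dt\longrightarrow\Lambda\quad\text{a.s.}$$

From $0=Df_n(\mu_n)=Df_n(\mu)+\Lambda_n(\mu_n-\mu)$ we obtain

$$\Lambda_n\sqrt n\,(\mu_n-\mu)=-\frac1{\sqrt n}\sum_{j=1}^nDh(Y_j,\mu).$$

The summands are i.i.d. and bounded, with mean $Df(\mu)=0$ and covariance $\Sigma$. The classical central limit theorem and Slutsky's lemma give (3.3). □

### 3.3. Limit distribution of the sample variation

The test in [3] for equality of intrinsic variations uses the intrinsic case of Theorem 2.5 there. That case now follows at once.

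**Corollary 3.3.** *Under the hypotheses of Theorem 3.2,*

$$\sqrt n\,(V_n-V)\xrightarrow{\mathcal L}N\bigl(0,\operatorname{var}\rho^2(X_1,\mu_I)\bigr).$$

*Proof.* We have $Df_n(\mu_n)=0$, and $D^2f_n$ is bounded on $\phi(K)$ uniformly in $n$. Taylor's formula at $\mu_n$ therefore gives
$$F_n(\mu_I)-V_n=O(|\mu_n-\mu|^2)=O_P(1/n).$$
Now apply the classical central limit theorem to $F_n(\mu_I)$, an average of bounded i.i.d. variables with mean $V$. □

## 4. Examples

The first example is the application treated in [3]. The second shows why the distance has to be specified as in Definition 2.1.

**Example 1** (Planar shapes). D. G. Kendall's shape space $\Sigma_2^k$ is the complex projective space $\mathbb CP^{k-2}$ [12]. Its sectional curvatures are at most $4$ and its injectivity radius is $\pi/2$ (see [9]). Any ball of radius $r<\pi/4$ satisfies the hypotheses of Section 2 with $C=4$. Its geodesics are shorter than $\pi/2$, so they are minimizing and $\rho=d_g$. Theorem 3.2 and Corollary 3.3 therefore hold with the usual geodesic distance, for every distribution supported in such a ball. These are the limit laws behind the intrinsic two-sample tests of [3].

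**Example 2** (A long arc of the circle). Let $M=\mathbb R/2\pi\mathbb Z$, $C=0$, $p=0$ and $2\pi/3<r<\pi$. Let $Q$ be uniform on $\{0,\pm2\pi/3\}$. The curvature and cut locus hypotheses hold.

The Fréchet function for $d_g$ equals $y^2+8\pi^2/27$ for $|y|<\pi/3$, and it is invariant under rotation by $2\pi/3$. It thus has three local minimizers in $B$, so uniqueness fails for $d_g$. In this case $d_g^2(\pm2\pi/3,\cdot)$ is not differentiable on $B$, in agreement with Remark 2.1. For the distance within the ball, $\rho(x,y)=|x-y|$, one has $F(y)=y^2+8\pi^2/27$ on all of $B$, and Theorem 3.2 applies with $\mu_I=0$.
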